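# The Price of Trending: Near-Optimal Seed Minimization under Dynamic Influence Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic in an Online Social Network (OSN) tends to spread faster once it is trending. Pan, Kuhnle, Li and Thai described this effect by the Dynamic Influence Propagation (DIP) model and gave a $2\log n$ approximation for its Threshold Activation Problem, TAP-DIP. Their analysis triggers the speed-up by the expected number of active users and allows the thresholds to be missed by a small fraction. Under the same trigger, we obtain the asymptotically optimal ratio $\ln n+O(1)$ and meet the thresholds in full. We then treat TAP-DIP as originally defined, where the actual cascade triggers the speed-up. For target $\eta n$ and $K$ rate increases, our algorithm reaches spread $(\eta-\epsilon)n$ with ratio $(1+o(1))K\frac{1-\eta+\epsilon}{\epsilon}\ln n$ on every network. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal up to a constant factor for fixed thresholds and small $\epsilon$, and no $O(\log n)$ ratio is possible with $\epsilon=0$. When edges may be correlated, the leading constant is exactly optimal.

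## I. Introduction

A viral marketing campaign pays a few seed users of an OSN and relies on them to reach a large audience before a deadline. Classical diffusion models fix the speed of propagation in advance. Pan et al. [1] found in Twitter data that most topics travel faster after they start to trend. In their DIP model the rate rises once a fraction $\phi$ of the $n$ users is active. TAP-DIP asks for the fewest seeds whose expected spread at the deadline is at least $\eta n$.

The best guarantee we know of is Theorem 4 of [1], which gives the algorithm FAST the ratio $2\log n$. It rests on two relaxations. First, the seed selection routine attains only a $1-\epsilon$ fraction of its objective. Second, the rate is assumed to rise when the *expected* number of active users reaches $\phi n$. We call this the *expected trigger*. For the actual trigger, [1] gives experimental evidence only, and it leaves multiple rate increases as future work.

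The actual trigger is harder because the speed-up occurs at a different time in each realization. A good seed set may also give up on the speed-up in some realizations altogether. There is thus no single time to search for, and the spread need not be submodular or concentrated.

We handle this by comparing seed sets within one realization. A set that travels farther than another must reach some trigger earlier, and that event can be bounded by a linear function of the set. Online learning on these linear functions then produces a good distribution of seeds.

With $\kappa=(1-\eta+\epsilon)/\epsilon$, the contributions are the following.

- **Expected trigger.** For fixed thresholds below one, the algorithm SWEEP has ratio $\ln(n/\mathrm{OPT})+O(1)$ and meets the target in full (Theorem 1). The leading constant cannot be improved (Theorem 3(c)).
- **Actual trigger.** The algorithm RACE has ratio $(1+o(1))K\kappa\ln n$ for fixed $K$ and $\epsilon$. It loses $\epsilon n$ in the final spread and relaxes neither the triggers nor the deadline. If the deadline is extended by a factor $1+\gamma$, then $1+1/\gamma$ replaces the factor $K$, which handles every nondecreasing rate function (Theorem 2).
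- **Hardness.** The factors $K$, $1/\epsilon$ and $\ln n$ are necessary simultaneously (Theorem 3). In particular, the ratio $2\log n$ cannot be extended to the actual trigger. For $K=1$, $\phi=0.1$, $\eta=0.5$ and $\epsilon=0.05$, the best possible coefficient of $\ln n$ lies between $6.6$ and $11$.

**Related Work.** Kempe et al. [2] introduced the submodular approach to influence. We use the shortest-path description of continuous-time diffusion, as in [3]. For static rates, bicriteria algorithms for threshold activation appear in [4], [6], and Zhang et al. [5] removed the shortfall by adding a final seed. SWEEP combines these greedy arguments with the truncated objective of [1] and an enumeration of trigger radii.

Zhang et al. [5] also study a threshold on the realized cascade, with an additive error that depends on its variance. Wu and Küçükyavuz [7] give integer programming methods for a related problem. The closest precedent for the factor $\kappa$ is Swamy's rounding for risk-averse set cover [8, Theorem 3.2], which trades cost against failure probability at the same rate. Similar rounding appears in [9]. In [8] a scenario prescribes the elements to be covered. In TAP-DIP only their number is prescribed, and the time by which they must be reached depends on the solution.

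Our certificates are Wolsey's submodular cover inequalities [10], a type of inequality also used for multiple partial covers in [11]. We combine them with exponential weights [12]. Playing independent samples against one more sample from the same distribution is an idea from stable lotteries [13]. The hardness proof builds on the set cover reductions of [14]–[16], and it groups questions into tuples as in fortification [17].

**Organization.** Section II defines the model. Sections III and IV present SWEEP and RACE. Section V states the lower bounds, and Section VI concludes. The proofs are in the appendix.

## II. Model and Problem Definition

### A. The DIP Model

Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes. Each edge has a probability $p_{uv}$ and a delay density $l_{uv}$. A *realization* gives each edge an independent length, which is drawn from $l_{uv}$ with probability $p_{uv}$ and is $\infty$ otherwise.

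We are given thresholds $0<\phi_1<\dots<\phi_K<1$ and rates $1=r_0<r_1<\dots<r_K$. Put $m_i=\lceil\phi_i n\rceil$. The model of [1] is the case $K=1$.

**Definition 1 (DIP).** The seeds are active at time $0$. The rate $\rho(t)$ equals $r_i$ when the number of active nodes has reached exactly $i$ of the thresholds $m_1,\dots,m_K$. Influence leaves a node when it is activated, travels along each outgoing edge at speed $\rho(t)$, and activates the other endpoint on arrival.

Thus a rate increase also applies to transmissions in progress. The definition in [1] leaves this point implicit. Our reading makes the spread for a fixed speed-up time monotone and submodular, as the analysis in [1] requires.

In a fixed realization, let $B_s(S)=\{u:\operatorname{dist}(S,u)\le s\}$. The active set at time $t$ is $B_s(S)$ with $s=\int_0^t\rho$. The $i$th increase occurs at the *trigger radius*
$$d_i(S)=\min\{s:|B_s(S)|\ge m_i\},$$
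where $\min\emptyset=\infty$. Given trigger radii $d$, the time needed to reach radius $s$ is
$$\Theta_d(s)=w_0s+\sum_{i=1}^K w_i\min\{d_i,s\},\qquad w_0=\frac1{r_K},\quad w_i=\frac1{r_{i-1}}-\frac1{r_i}.\tag{1}$$
Indeed, this function has slope $1/r_i$ between $d_i$ and $d_{i+1}$. The weights are positive and sum to one.

For any $d\in[0,\infty]^K$ and deadline $T>0$, define the *horizon* $h_T(d)$ by $\Theta_d(h_T(d))=T$. By (1), it is nonincreasing in every $d_i$. The active fraction at the deadline and the influence spread are
$$f_T(S)=\tfrac1n\,|B_{h_T(d(S))}(S)|,\qquad \mathbb I_T(S)=n\,\mathbb E f_T(S).$$

### B. The TAP-DIP Problem

**Definition 2 (TAP-DIP).** Given $T$ and $\eta\in(0,1]$, find a smallest $S$ with $\mathbb I_T(S)\ge\eta n$.

**Definition 3 (Expected-trigger TAP-DIP).** Let $\sigma_s(S)=\mathbb E|B_s(S)|$ and $\bar d_i(S)=\min\{s:\sigma_s(S)\ge\phi_i n\}$. Find a smallest $S$ whose spread $\sigma_{h_T(\bar d(S))}(S)$ is at least $\eta n$.

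An algorithm has *ratio* $\varrho$ and *shortfall* $\epsilon$ if, with probability at least $2/3$, it returns at most $\varrho\cdot\mathrm{OPT}$ seeds with spread at least $(\eta-\epsilon)n$. Here $\mathrm{OPT}$ always refers to the full target $\eta n$.

Our algorithms assume that realizations can be sampled in polynomial time, and their running times count arithmetic operations. They do not use independence between edges.

## III. SWEEP: Solution to Expected-Trigger TAP-DIP

### A. Overview

FAST loses a factor of two by selecting the speed-up time as though the two thresholds needed separate seeds. This loss can be avoided. Once realizations have been sampled, only polynomially many radii can be distinguished. We try all of them and cover the thresholds jointly.

### B. The SWEEP Algorithm

Assume $c=1-\max\{\eta,\phi_K\}>0$, and put $\xi=c/(4K+4)$.

**Algorithm 1: SWEEP**

1. Sample $\lceil n^2\xi^{-2}\ln(2^{n+1}n/\delta)\rceil$ realizations. Let $\hat\sigma_s(S)$ be the sample mean of $|B_s(S)|$. Let $\mathcal D$ consist of $0$, $\infty$ and all pairwise distances in the samples.
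2. For each $d\in\mathcal D^K$:
   - Form the *demands* $(d_i,\phi_i n+\xi)$ for finite $d_i$, and $(h_T(d),\eta n+\xi)$. Let $\Psi_d(S)=\sum_{(s,m)}(m-\hat\sigma_s(S))_+$ be their total deficit.
   - Starting from $\emptyset$, repeatedly add the node that decreases $\Psi_d$ most, while that decrease is at least $c/2$.
   - For each demand that still has a deficit, add one node that removes it.
3. Return the smallest set found.

**Theorem 1.** *Let $k$ be the optimum of expected-trigger TAP-DIP. With probability at least $1-\delta$, SWEEP returns a feasible set of size at most*
$$k\ln\frac{(K+1)n}{ck}+2k+K+3.$$
*For fixed $K$, its running time is polynomial in $n$, $1/c$ and $\log(1/\delta)$.*

## IV. RACE: Solution to TAP-DIP

### A. Certificates

Fix $\gamma\ge0$ and let $T'=(1+\gamma)T$. The choice $\gamma=0$ keeps the original deadline. For a realization and a set $A$, define
$$b_i=1,\quad C=K\qquad\text{if }\gamma=0,$$
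$$b_i=\frac{w_i\min\{d_i(A),h_{T'}(d(A))\}}{\gamma T},\quad C=1+\frac1\gamma\qquad\text{if }\gamma>0.$$

**Lemma 1.** *We have $\sum_i b_i\le C$. If $h_T(d(S))>h_{T'}(d(A))$, then $\sum_{i:\,d_i(S)<d_i(A)}b_i\ge1$.*

Next we bound the event that a trigger is reached early. Fix $i$ and $s\in[0,\infty]$, and let
$$\Delta(P)=\bigl(m_i-|\{u:\operatorname{dist}(P,u)<s\}|\bigr)_+.$$
Then $\Delta(P)>0$ exactly when $d_i(P)\ge s$. For such a set $P$, define its *$(i,s)$-certificate* by
$$g_P(v)=1-\frac{\Delta(P\cup\{v\})}{\Delta(P)}\in[0,1].$$
For any vector $g$ we write $g(S)=\sum_{v\in S}g(v)$.

**Lemma 2.** *If $d_i(S)<s\le d_i(P)$, then $g_P(S)\ge1$.*

### B. The RACE Algorithm

RACE keeps a distribution $x$ on $V$ and draws a seed set $A$ from it. For each trigger it needs a certificate at radius $d_i(A)$ with small mean under $x$. That radius depends on $A$, so the certificate is taken from independent copies of $A$.

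For $0<\epsilon<\eta$, set
$$\xi=\frac{\epsilon}{10\ln n},\quad R=\Bigl\lceil\frac{2K}{\xi}\Bigr\rceil,\quad \Lambda=\ln(nR^2),\quad J=\Bigl\lceil\frac{(C+1)^2n^2\ln n}{\xi^2}\Bigr\rceil,\quad \beta=\frac{\sqrt{8\ln n/J}}{C+1}.$$

**Algorithm 2: Play($L$)**

For $j=1,\dots,J$:

1. Let $x_j(v)$ be proportional to $\exp\bigl(\beta\sum_{j'<j}y_{j'}(v)\bigr)$.
2. Draw a fresh realization. Independently draw $R$ sequences, each of $L$ independent nodes from $x_j$. Let $A_j$ be the set of nodes in the first sequence.
3. For each $i\in[K]$, put $s=d_i(A_j)$. Search the prefixes of the other sequences, including the empty prefix, for a set $P$ with $d_i(P)\ge s$ whose $(i,s)$-certificate satisfies $\langle x_j,g_P\rangle\le\Lambda/L$. Set $g_i=g_P$. If there is none, set $g_i=0$ and record a *miss*.
4. Let $g_0(v)=\frac1n|\{u:\operatorname{dist}(v,u)<\operatorname{dist}(A_j,u)\}|$. With $b_i$ computed for $A_j$, set
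$$y_j=g_0+\bigl(1-f_{T'}(A_j)\bigr)\sum_{i=1}^K b_ig_i .$$

Return $A_j$ for a uniformly random $j$.

**Algorithm 3: RACE**

1. For $L=1,\dots,n$ in order, run Play($L$) independently $\lceil\xi^{-1}\ln(2/\delta)\rceil$ times.
2. Estimate $\mathbb I_{T'}$ for each output by fresh simulations. Use enough of them that, with probability at least $1-\delta/2$, all errors are at most $\xi n$.
3. Return the first output whose estimate is at least $(\eta-\epsilon+\xi)n$. If there is none, return $V$.

### C. Theoretical Analysis

We need two facts about a round: misses are rare, and $y_j$ bounds the advantage of every other seed set over $A_j$.

**Lemma 3.** *Each round records a miss with probability at most $\xi$.*

**Lemma 4.** *In each round, every $S\subseteq V$ satisfies*
$$f_T(S)\le f_{T'}(A_j)+y_j(S)+\mathbf 1[\text{miss}].\tag{2}$$
*Moreover,*
$$\mathbb E\langle x_j,y_j\rangle\le\frac{1+\bigl(1-\mathbb Ef_{T'}(A_j)\bigr)C\Lambda}{L}.\tag{3}$$

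Combining these with the regret bound for exponential weights gives our main guarantee.

**Theorem 2.** *With probability at least $1-\delta$, RACE returns a set $S$ with $\mathbb I_{(1+\gamma)T}(S)\ge(\eta-\epsilon)n$ and*
$$|S|\le\left(C\kappa\ln n+O\Bigl(\frac C\epsilon\ln\frac{2K\ln n}{\epsilon}\Bigr)\right)\mathrm{OPT}.$$
*Here $\mathrm{OPT}$ is the optimum for deadline $T$, $C=K$ if $\gamma=0$, and $C=1+1/\gamma$ otherwise. The running time is polynomial in $n$, $K$, $C$, $1/\epsilon$ and $\log(1/\delta)$.*

For the problem defined in [1], take $K=1$ and $\gamma=0$. The ratio is then $\kappa\ln n+O(\ln\ln n)$ for fixed $\epsilon$.

A nondecreasing function of the number of active nodes has at most $n$ increases. Every such rate function therefore admits ratio $O\bigl(\frac1{\gamma\epsilon}\log\frac n\epsilon\bigr)$ for $0<\gamma\le1$.

## V. Hardness of TAP-DIP

In the usual set cover gap, a small solution fails somewhere. We need it to fail almost every test, even though the intended solution passes only a fraction $q$ of the tests for each trigger. The following lemma gives this with a gap of about $q^{-1}\ln M$.

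**Lemma 5.** *Fix integers $K\ge1$ and $1/\alpha\ge2$, and a dyadic rational $q\in(0,1/K]$. There is a randomized polynomial-time reduction from 3SAT that produces:*

- *integers $k\le Q$ and $M=Q^{1/\alpha}$, where $k\to\infty$ with the formula size;*
- *at most $Q$ items, and at most $Q$ tests with a rational distribution $\mu$ of full support;*
- *for each test $\tau$, a set $U_\tau$ of at most $QM$ elements;*
- *for each $i\in[K]$, a relation specifying which items $i$-cover which elements.*

*Say that a set of items passes $(\tau,i)$ if it $i$-covers all of $U_\tau$. With probability $1-o(1)$, the following hold.*

*(Yes) If the formula is satisfiable, there are a set $S_0$ of $k$ items and disjoint sets of tests $\mathcal T_1,\dots,\mathcal T_K$, each of measure $q$, such that $S_0$ passes $(\tau,i)$ for all $\tau\in\mathcal T_i$.*

*(No) Otherwise, every set $S$ of at most $k'=(1-\alpha)(k/q)\ln M$ items satisfies*
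$$\mu\{\tau: S\text{ passes }(\tau,i)\text{ for some }i\}\le\alpha.$$

We embed this system in a network where the failure of an edge selects a test, and passing the test brings a trigger forward.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $K$ and rational rates, thresholds and shortfall with $\phi_K<\eta-\epsilon<\eta<1$. Put*
$$p=\frac{\eta-\epsilon-\phi_K}{1-\phi_K},\qquad \psi=\frac{p\ln(1/p)}{1-p}\in(p,1).$$
*In each of the following cases, no randomized polynomial-time algorithm has shortfall $\epsilon$ and ratio $a\ln n$ for a constant $a$ in the stated range:*

*(a) TAP-DIP, when $\psi\kappa>1$ and $a<\psi K\kappa$;*

*(b) TAP-DIP with a samplable joint distribution of edge lengths, when $a<K\kappa$;*

*(c) expected-trigger TAP-DIP with $K=1$, when $a<1$.*

**Corollary 1.** *Fix rational rates and thresholds with $\phi_K<\eta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, TAP-DIP has no polynomial-time $O(\log n)$ approximation without shortfall.*

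*Proof.* Such an algorithm would have shortfall $\epsilon$ for every $\epsilon>0$. Since $\psi\kappa\to\infty$ as $\epsilon\to0$, it would contradict Theorem 3(a). ∎

## VI. Conclusion and Future Works

The choice of trigger changes the approximability of TAP-DIP. Under the expected trigger, the optimal ratio is $(1+o(1))\ln n$. Under the actual trigger, with fixed $\phi_K<\eta<1$ and small fixed shortfall $\epsilon$, it is $\Theta(K\epsilon^{-1}\log n)$.

Two questions remain. For independent edges, our upper and lower bounds differ by the factor $\psi$, which tends to one as $\eta-\epsilon\to1$. We do not know the exact constant. Also, our running times are large polynomials, and we make no claim that the algorithms match FAST in practical speed. A scalable version of RACE would be of interest.

## References

[1] T. Pan, A. Kuhnle, X. Li, M. T. Thai. Popular topics spread faster: New dimension for influence propagation in online social networks. arXiv:1702.01844.

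[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] N. Du, L. Song, M. Gomez-Rodriguez, H. Zha. Scalable influence estimation in continuous-time diffusion networks. NIPS, 2013.

[4] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, S. Venkatasubramanian. Approximation analysis of influence spread in social networks. arXiv:1008.2005.

[5] P. Zhang, W. Chen, X. Sun, Y. Wang, J. Zhang. Minimizing seed set selection with probabilistic coverage guarantee in a social network. KDD, 2014.

[6] A. Kuhnle, T. Pan, M. A. Alim, M. T. Thai. Scalable bicriteria algorithms for the threshold activation problem in online social networks. arXiv:1701.08799.

[7] H.-H. Wu, S. Küçükyavuz. Chance-constrained combinatorial optimization with a probability oracle and its application to probabilistic partial set covering. arXiv:1708.02505.

[8] C. Swamy. Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389.

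[9] Y. Shi, Z. Zhang, D.-Z. Du. Randomized bicriteria approximation algorithm for minimum submodular cost partial multi-cover problem. arXiv:1701.05339.

[10] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica 2, 1982.

[11] T. Inamdar, K. Varadarajan. On the partition set cover problem. arXiv:1809.06506.

[12] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[13] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC, 2019.

[14] U. Feige. A threshold of ln n for approximating set cover. J. ACM 45, 1998.

[15] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory of Computing 11, 2015.

[16] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014. arXiv:1305.1979.

[17] D. Moshkovitz. Parallel repetition from fortification. FOCS, 2014.

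[18] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1990.

## Appendix: The Proofs

### Proof of Theorem 1

The empirical distribution function of $N$ independent samples has uniform error above $z$ with probability at most $2e^{-2Nz^2}$ [18]. Apply this with $z=\xi/n$ to $\operatorname{dist}(S,u)$ for each of the $2^nn$ pairs $(S,u)$, and sum the errors over $u$. With probability at least $1-\delta$,
$$|\hat\sigma_s(S)-\sigma_s(S)|\le\xi\quad\text{for all }S\text{ and all finite }s.$$
Assume this event.

*Feasibility.* Suppose a demand $(s,m)$ has a deficit at $S$. Then $n-\hat\sigma_s(S)>cn-\xi$. Since $\hat\sigma_s$ is submodular and $\hat\sigma_s(V)=n$, some node increases it by at least $c-\xi/n\ge c/2$. When the greedy phase stops, every deficit is therefore below $c/2$, and one node can remove it.

So the set built for $d$ has $\Psi_d(S)=0$. It follows that $\bar d_i(S)\le d_i$ for all $i$, and hence
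$$\sigma_{h_T(\bar d(S))}(S)\ge\sigma_{h_T(d)}(S)\ge\eta n.$$

*Size.* Let $S^*$ be optimal, and obtain $d$ by rounding each $\bar d_i(S^*)$ down to $\mathcal D$. This preserves the empirical counts at the finite trigger radii and does not decrease the horizon. Thus $\Psi_d(S^*)\le2(K+1)\xi=c/2$.

The function $-\Psi_d$ is monotone and submodular. At any set $S$, some node of $S^*$ therefore decreases $\Psi_d$ by at least $(\Psi_d(S)-c/2)/k$. After $\ell$ greedy steps,
$$\Psi_d(S)\le c/2+(K+1)n\,e^{-\ell/k}.$$
For $\ell=\lceil k\ln\frac{(K+1)n}{ck}\rceil$ this is at most $c/2+ck$. At most $2k+1$ further greedy steps can follow, and the last phase adds at most $K+1$ nodes. This gives the size bound. The running time follows because $|\mathcal D|$ is polynomial. ∎

### Proof of Lemma 1

For $\gamma=0$, the claim follows from the monotonicity of $h_T$.

For $\gamma>0$, put $h=h_{T'}(d(A))$. By (1), $\sum_i b_i\le T'/(\gamma T)=C$. If $h_T(d(S))>h$, then $\Theta_{d(S)}(h)<T$. Therefore
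$$\gamma T<\Theta_{d(A)}(h)-\Theta_{d(S)}(h)\le\sum_{i:\,d_i(S)<d_i(A)}w_i\min\{d_i(A),h\}.$$
Divide by $\gamma T$. ∎

### Proof of Lemma 2

Let $N_v$ count the nodes at distance less than $s$ from $v$ but not from $P$. Then $g_P(v)=\min\{1,N_v/\Delta(P)\}$. If $d_i(S)<s$, at least $m_i$ nodes are at distance less than $s$ from $S$. Hence $\sum_{v\in S}N_v\ge\Delta(P)$, which gives $g_P(S)\ge1$. ∎

### Proof of Lemma 3

Condition on $x=x_j$ and the realization, and fix $i$. By symmetry, the first sequence has a strictly larger $d_i$ than all the others with probability at most $1/R$. Outside this event, some other sequence has $d_i\ge s=d_i(A_j)$.

Now condition on the first sequence, which fixes $s$. Consider any one of the other sequences, with prefixes $P_0=\emptyset,P_1,\dots,P_L$. Let $\mathcal E_\ell$ be the event that every $\ell'<\ell$ satisfies $\Delta(P_{\ell'})>0$ and $\langle x,g_{P_{\ell'}}\rangle>\Lambda/L$.

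The event $\mathcal E_{\ell+1}$ is contained in $\mathcal E_\ell$ and is determined by the first $\ell$ draws. On this event, the conditional expectation of $\Delta(P_{\ell+1})$ equals $(1-\langle x,g_{P_\ell}\rangle)\Delta(P_\ell)$. Hence
$$\mathbb E[\Delta(P_{\ell+1})\mathbf 1_{\mathcal E_{\ell+1}}]\le e^{-\Lambda/L}\,\mathbb E[\Delta(P_\ell)\mathbf 1_{\mathcal E_\ell}].$$
Since $\Delta$ is integral and $\Delta(\emptyset)\le n$,
$$\Pr[d_i(P_L)\ge s\text{ and }\mathcal E_L]\le ne^{-\Lambda}=R^{-2}.$$

A miss for $i$ requires either the event in the first paragraph or this event for one of the other $R-1$ sequences. It therefore has probability at most $2/R$. Summing over $i$ gives $2K/R\le\xi$. ∎

### Proof of Lemma 4

Write $A=A_j$. Inequality (2) is trivial after a miss, so assume there is none.

If $h_T(d(S))>h_{T'}(d(A))$, Lemmas 1 and 2 give $\sum_i b_ig_i(S)\ge1$. The right side of (2) is then at least one.

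Otherwise, every node $u$ counted by $f_T(S)$ but not by $f_{T'}(A)$ satisfies
$$\operatorname{dist}(S,u)\le h_{T'}(d(A))<\operatorname{dist}(A,u).$$
It is therefore counted by $g_0(v)$ for some $v\in S$. This proves (2).

For (3), condition on $x_j$ and the realization, and fix $u$. An independent node $v\sim x_j$ is strictly closer to $u$ than all $L$ draws of $A$ with probability at most $1/(L+1)$, by symmetry. So $\mathbb E\langle x_j,g_0\rangle\le1/L$. Every other $g_i$ has $\langle x_j,g_i\rangle\le\Lambda/L$ by construction, and $\sum_ib_i\le C$. ∎

### Proof of Theorem 2

All gains $y_j(v)$ lie in $[0,C+1]$. For every such sequence of gains and every $v$, the exponential weights bound [12, Theorem 2.2] gives
$$\frac1J\sum_j y_j(v)-\frac1J\sum_j\langle x_j,y_j\rangle\le(C+1)\sqrt{\frac{\ln n}{2J}}\le\frac\xi n.\tag{4}$$

Let $S^*$ be optimal, $k=|S^*|$, and $z=\frac1J\sum_j\mathbb Ef_{T'}(A_j)$. The realization of round $j$ is independent of $A_j$, so $zn$ is the expected value of $\mathbb I_{T'}$ at the output of Play($L$).

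Apply (2) to $S^*$, average over the rounds and take expectations. By (3), (4) and Lemma 3,
$$\eta-2\xi\le\Phi(z),\qquad\text{where }\Phi(z)=z+\frac kL\bigl(1+(1-z)C\Lambda\bigr).$$
Consider
$$L^*=\left\lceil k\,\frac{1+(1-\eta+\epsilon)C\Lambda}{\epsilon-5\xi}\right\rceil.$$
Since $L^*>kC\Lambda$, the function $\Phi$ is strictly increasing for $L=L^*$. At $z_0=\eta-\epsilon+3\xi$ we have
$$\Phi(z_0)\le z_0+\epsilon-5\xi=\eta-2\xi.$$
Thus $z\ge z_0$.

The normalized spread lies in $[0,1]$. A run of Play($L^*$) therefore has spread at least $(z_0-\xi)n$ with probability at least $\xi$. If $L^*\le n$, one of the repetitions achieves this with probability at least $1-\delta/2$.

When all estimates are accurate, that output is accepted, and every accepted output has spread at least $(\eta-\epsilon)n$. So RACE returns a set of the required spread and of size at most $L^*$. If $L^*>n$, the size bound is automatic, and the fallback $V$ has spread $n$.

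Finally,
$$\frac{L^*}k\le1+\Bigl(1+\frac1{\ln n}\Bigr)\Bigl(\frac1\epsilon+C\kappa(\ln n+2\ln R)\Bigr).$$
This is the stated ratio, because $\kappa\le1/\epsilon$. All loops have polynomial length, and Hoeffding's inequality gives a polynomial number of simulations. ∎

### Proof of Lemma 5

A Label Cover instance is a bipartite multigraph on $(V_1,V_2)$ with an alphabet $\Sigma$ and a projection $\pi_e$ for each edge $e=(u,v)$. The edge is satisfied when $\pi_e$ maps the label of $v$ to the label of $u$. The value of the instance is the largest fraction of edges satisfied by a labeling.

By [16, Corollary 1.4], it is NP-hard to distinguish value $1$ from value $O(1/\ln^3N)$ on instances of size $N$ with $|\Sigma|\le N$. After deleting isolated vertices and repeating all edges equally often, we may take $N$ to be the number of edges. Put $t=8/\alpha$ and $D=16/\alpha^2$.

*Items.* Let $W$ contain $\deg(v)$ copies of each $v\in V_2$. A *block* is a tuple $\mathbf v\in W^D$. An item is a pair $(\mathbf v,\mathbf b)$ with $\mathbf b\in\Sigma^D$. Let $k=N^D$ be the number of blocks.

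*Probes.* A *probe* at $u\in V_1$ is a triple $(e,s,\mathbf v)$, where $e=(u,v)$ is an edge, $s\in[D]$, and $\mathbf v_s$ is a copy of $v$. A random probe at $u$ chooses $e$ and $s$ uniformly, and then chooses $\mathbf v$ uniformly subject to this condition. An item $(\mathbf v,\mathbf b)$ in the probe's block *proposes* the label $\pi_e(\mathbf b_s)$ to it, if that label is defined.

*Tests.* Embed $\Sigma$ in a field $\mathbb F$ of characteristic two and order $O(N)$ such that $q|\mathbb F|$ is an integer. Fix disjoint sets $F_1,\dots,F_K\subseteq\mathbb F$, each of density $q$. A test is a pair $(u,\chi)$, where $u\in V_1$ and $\chi:\mathbb F\to\mathbb F$ is affine. Under $\mu$, the vertex $u$ is chosen in proportion to its degree, and $\chi$ is uniform and independent. A label $a$ has *color* $i$ if $\chi(a)\in F_i$. The colors of distinct labels are pairwise independent.

*Elements.* Choose $Q=N^{O(1)}$ to bound the numbers of items, tests and $t$-tuples of probes, and let $M=Q^{1/\alpha}$. For each $a\in\Sigma$, choose an independent uniformly random map $P_a:[M]\to[t]$.

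The elements of $U_{(u,\chi)}$ are the tuples $(\theta_1,\dots,\theta_t,z)$, where each $\theta_j$ is a probe at $u$ and $z\in[M]$. An item $i$-covers this element if, for some $j$, it proposes to $\theta_j$ a label $a$ of color $i$ with $P_a(z)=j$.

With probability $1-o(1)$, the maps have the following partition property, as in [14]:

(P) For every $\Gamma\subseteq\Sigma$ with $|\Gamma|\le(1-\alpha/4)t\ln M$ and every $j:\Gamma\to[t]$, some $z$ satisfies $P_a(z)\ne j(a)$ for all $a\in\Gamma$.

Indeed, each $z$ works independently with probability
$$(1-1/t)^{|\Gamma|}\ge e^{-|\Gamma|/(t-1)}\ge M^{-1+\alpha/8}.$$
So (P) fails with probability at most $(tN+1)^{t\ln M}\exp(-M^{\alpha/8})=o(1)$.

*The Yes case.* Take a satisfying labeling, and let $S_0$ contain the item of each block that agrees with it. Every probe at $u$ then receives the label $a_u$ of $u$. Let $\mathcal T_i$ consist of the tests $(u,\chi)$ in which $a_u$ has color $i$. These sets are disjoint and have measure $q$. In such a test, each element is $i$-covered through the probe with index $P_{a_u}(z)$.

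*The No case.* Fix $S$ with $|S|\le k'$. Call a block, and any probe that uses it, *light* if it contains at most $\ell=(1-\alpha/2)q^{-1}\ln M$ items of $S$. By Markov's inequality, the fraction $\nu$ of light blocks satisfies
$$\nu\ge1-\frac{1-\alpha}{1-\alpha/2}\ge\frac\alpha2.$$

First we show that most vertices have many light probes. Let $\nu(u)$ be the probability that a random probe at $u$ is light. Let $\nu_s(w)$ be the probability that a uniform block is light given $\mathbf v_s=w$.

The functions $\nu_s(\mathbf v_s)-\nu$ are mutually orthogonal projections of the indicator of lightness. Hence $\sum_s\operatorname{Var}\nu_s\le\nu$. When $u$ is chosen by degree, the pair $(s,\mathbf v_s)$ of a random probe is uniform on $[D]\times W$, and $\nu(u)=\mathbb E[\nu_s(\mathbf v_s)\mid u]$. Thus $\nu(u)$ has mean $\nu$ and, by Jensen's inequality, variance at most $\nu/D$. Chebyshev's inequality gives
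$$\Pr_u[\nu(u)<\alpha/4]\le\frac4{\nu D}\le\frac\alpha2.\tag{5}$$

Next we show that light probes rarely agree. The *list* of a probe is the set of labels proposed to it by $S$. Let $\operatorname{col}(u)$ be the probability that two independent probes at $u$ are both light and have intersecting lists. Label the vertices independently as follows, using an arbitrary label when a step is undefined.

- For $u\in V_1$, draw a probe at $u$ and a uniform item of $S$ in its block. Use the proposed label.
- For $v\in V_2$, draw a uniform $s$, a uniform block whose $s$th entry is a copy of $v$, and a uniform item $(\mathbf v,\mathbf b)\in S$ in that block. Use $\mathbf b_s$.

For a uniform edge $e=(u,v)$, the edge and the choices made at $v$ form a random probe at $u$. Given $u$, it is independent of the probe drawn for $u$. So the expected fraction of satisfied edges is at least $\mathbb E_u\operatorname{col}(u)/\ell^2$. Consequently,
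$$\mathbb E_u\operatorname{col}(u)=O(\ell^2/\ln^3N)=o(1).\tag{6}$$

By (5) and (6), with probability at least $1-\alpha/2-o(1)$ the vertex $u$ has $\nu(u)\ge\alpha/4$ and $\operatorname{col}(u)\le(\alpha/(4t))^2$. For such $u$, draw $t$ independent probes, each conditioned on being light. Any two have intersecting lists with probability at most $1/t^2$. Hence there exist light probes $\theta_1,\dots,\theta_t$ with pairwise disjoint lists. Fix them before choosing $\chi$.

Their lists contain at most $t\ell$ labels in total. The number with color $i$ has mean and variance at most $qt\ell=(1-\alpha/2)t\ln M$. By Chebyshev's inequality, with probability $1-O(1/\ln M)$ every color $i\in[K]$ occurs at most $(1-\alpha/4)t\ln M$ times.

In that event, apply (P) to the listed labels of color $i$, with $j(a)$ the index of the unique list containing $a$. The resulting element $(\theta_1,\dots,\theta_t,z)$ is not $i$-covered. So $S$ passes no pair $(\tau,i)$ for this test. The remaining tests have measure at most $\alpha/2+o(1)\le\alpha$. ∎

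### Proof of Theorem 3

We prove (a) and then modify its construction for (b) and (c).

*Parameters.* Since $\psi\kappa>1$, there is a dyadic $q\le1/K$ with $a<1/q<\psi K\kappa$. We have
$$\phi_K+(1-\phi_K)p=\eta-\epsilon,\qquad (1-\phi_K)\,p\ln(1/p)\,Kq=\epsilon\psi\kappa Kq>\epsilon.$$
Choose a rational $\lambda$ slightly above $\ln(1/p)$, and then a small $\alpha$ with $1/\alpha$ integral, so that
$$\phi_K+(1-\phi_K)e^{-\lambda}(1+\lambda Kq)>\eta,\tag{7}$$
$$\phi_K+(1-\phi_K)(e^{-\lambda}+\lambda\alpha)<\eta-\epsilon,\tag{8}$$
$$a(1+9\alpha)<(1-\alpha)/q.\tag{9}$$
Apply Lemma 5, and set $n=Q^9M$ and $\zeta=\frac12\min_{0\le i\le K}w_i$. Then $\ln n=(1+9\alpha)\ln M$ and $k'=O(Q\ln Q)$.

*Nodes.* The *auxiliary nodes* are a root $o$, one node per item, and $Q^2$ *hubs* per test. There are $O(Q^3)$ of them.

There are also disjoint *stages* $Y_1,\dots,Y_K$ with $|Y_1|+\dots+|Y_i|=m_i$. For each hub of each test $\tau$ and each element of $U_\tau$, every stage contains a *group* of $Q^4$ nodes. The groups take at most $Q^8M=o(n)$ nodes per stage, so they fit. The rest of each stage is padding.

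All remaining nodes form a set $Z$ of size $(1-\phi_K-o(1))n$.

*Edges.* An edge of *nominal length* $s$ has a delay uniform on $[s,s+\zeta]$. The edges are as follows.

| From | To | Nominal length | Probability |
|---|---|---|---|
| root | each hub of test $\tau$ | $0$ | $1-\lambda\mu(\tau)/Q^2$ |
| hub | its groups in $Y_i$ | $2i$ | $1$ |
| item | groups in $Y_i$ of the elements it $i$-covers | $2i$ | $1$ |
| root | padding of $Y_i$ | $2i$ | $1$ |
| root | all groups in $Y_i$ | $2i+1$ | $1$ |
| root | $Z$ | $2K+2+\zeta$ | $1$ |

Edges of probability zero may be added to make the graph connected. Every node may be seeded. Let $d^0_i=2i+1$ and $T=\Theta_{d^0}(2K+2)$.

Call a hub *dead* if its edge from the root fails. The failure probabilities sum to $\lambda$ and are uniformly $o(1)$. So the probability $P_0$ that no hub is dead equals $e^{-\lambda}+o(1)$.

*The Yes case.* Seed $S_0\cup\{o\}$. In every realization, each $Y_j$ lies within radius $2j+1+\zeta$, so $d_j\le d^0_j+\zeta$. By (1),
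$$\Theta_d(2K+1+\zeta)\le T+\zeta-w_0\le T.$$
All stages are therefore active at the deadline.

Suppose that no hub is dead, or that exactly one is dead and its test lies in $\mathcal T_1\cup\dots\cup\mathcal T_K$. Then some stage $Y_i$ lies within radius $2i+2\zeta$, as do all earlier stages. Hence $d_i\le d^0_i-1+2\zeta$, and
$$\Theta_d(2K+2+2\zeta)\le T+2\zeta-w_i\le T.$$
In this event $Z$ is active too. The event has probability at least $P_0(1+\lambda Kq)$. By (7), the spread exceeds $\eta n$ for large instances, so $\mathrm{OPT}\le k+1$.

*The No case.* Let $S$ be any set of at most $k'$ nodes. Suppose that some dead hub is not in $S$, and that the items in $S$ pass no pair $(\tau,i)$ for its test $\tau$.

For every $i$, this hub has a group in $Y_i$ with no edge from a seeded item. The unseeded nodes of that group are at distance at least $2i+1$ from $S$. So are all unseeded nodes of later stages and of $Z$. The number of nodes at distance less than $2i+1$ is thus at most
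$$m_i-Q^4+O(Q^3)+k'<m_i.$$
Hence $d_i(S)\ge d_i^0$ for all $i$, and the horizon is at most $2K+2$. No unseeded node of $Z$ is reached, so at most $(\phi_K+o(1))n$ nodes are active.

The supposition fails only if no hub is dead, some seeded hub is dead, or some hub of a passed test is dead. By Lemma 5, this has probability at most
$$P_0+\lambda k'/Q^2+\lambda\alpha=e^{-\lambda}+\lambda\alpha+o(1).$$
By (8), $\mathbb I_T(S)<(\eta-\epsilon)n$ for large instances.

By (9), $a(k+1)\ln n\le k'$ for large $k$. A successful run of the assumed algorithm therefore returns at most $k'$ seeds in the Yes case and more than $k'$ seeds in the No case. This puts 3SAT in BPP and proves (a).

*Part (b).* Since $\kappa>1$, we can choose a dyadic $q\le1/K$ with $a<1/q<K\kappa$. Keep the network and change only the joint law of the dead hubs. With a rational probability $p'$ slightly below $p$, none is dead. Otherwise exactly one is dead: draw a test from $\mu$ and take one of its hubs uniformly.

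The favorable event in the Yes case now has probability $p'+(1-p')Kq$. The exceptional event in the No case has probability at most $p'+\alpha+o(1)$. Since
$$(1-\phi_K)(1-p)Kq=\epsilon\kappa Kq>\epsilon,$$
we can choose $p'$ and then $\alpha$ so that (9) and the analogues of (7) and (8) hold. The rest of the proof is unchanged.

*Part (c).* Take $K=q=1$, choose $\alpha$ to satisfy (9), and give every edge from the root to a hub probability zero.

In the Yes case, $S_0$ passes every test. With the root, it reaches $m_1$ nodes within radius $2+2\zeta$ in every realization. Hence $\bar d_1\le2+2\zeta$, and the spread is $n-o(n)$.

In the No case, any set of at most $k'$ nodes fails some test, and that test has an unseeded hub. Every realization then has at most $m_1-1<\phi_1n$ nodes at distance less than $3$. Hence $\bar d_1\ge3$, and the spread is at most $(\phi_1+o(1))n<(\eta-\epsilon)n$. The output size separates the two cases as before. ∎
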